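# Exponential mixing of log-concave fields truncated by local convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fields on $\mathbb Z^d$ with values in a bounded interval and a convex Lipschitz interaction of finite range, truncated by convex constraints of finite range. The allowed region is assumed to contain a cube of fixed side. Nothing is assumed about temperature, monotonicity or strict convexity. We show that a Gibbs sampler with blocks of fixed size has relaxation time at most proportional to the volume. From this we deduce that there is exactly one tempered Gibbs measure, that its correlations decay exponentially and, in the translation invariant case, that it is the only equilibrium state. Non-tempered Gibbs measures may exist. Under an additional gluing condition they do not, and the field can be perfectly simulated by coupling from the past.

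## 1. Introduction

Normal vectors restricted by inequalities serve as latent variables in Statistics and as models of confined interfaces in Statistical Mechanics. When the inequalities define a box, Fernández, Ferrari and Grynberg (2007) simulate these vectors exactly, by applying the coupling from the past of Propp and Wilson (1996) to the Gibbs sampler. They point out two limits of their construction. In infinite volume it needs a weak interaction, and for a region other than a box its coupling event may have probability zero. One is led to ask whether a strong convex interaction, or convex constraints tying several coordinates together, can produce long range order.

We show that they cannot, under a nondegeneracy condition. We consider formal densities on $[-1,1]^{\mathbb Z^d}$ of the form
$$
\exp\Big(-\sum_i\phi_i(x)\Big)\prod_i\mathbf 1\{x\in K_i\},
$$
where the functions $\phi_i$ are convex and uniformly Lipschitz, the sets $K_i$ are convex, and both involve only coordinates within a fixed distance of $i$. The condition is that the allowed region contains a cube of positive side. In the translation invariant case it holds as soon as the region carries a stationary field of finite entropy.

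In finite volume we prove that a block Gibbs sampler has relaxation time at most proportional to the number of sites. In infinite volume we prove that there is exactly one *tempered* Gibbs measure, that is, one under which the constraints do not become exponentially tight at infinity. This measure is exponentially mixing. For translation invariant systems it is also the only equilibrium state, so that a convex subshift of finite type with finite entropy has a single measure of maximal entropy. An example shows that the word "tempered" cannot be removed. It can be removed if every boundary condition can be joined to the center of the cube within a bounded distance, and we then obtain a perfect simulation algorithm.

For the nearest neighbor Gaussian free field in a box, uniqueness and exponential decay at all temperatures go back to McBryan and Spencer (1977) and Bricmont, El Mellouki and Fröhlich (1986). Ferrari and Grynberg (2008) prove uniqueness for all summable ferromagnetic quadratic interactions. Coupling from the past in infinite volume is carried out by Faipeur (2024) for weakly interacting Gaussian fields, and by D'Alimonte and Lammers (2026) for the free field in a box at every temperature. Mihailescu and Peled (2026) prove uniqueness for every even convex nearest neighbor gradient interaction with spins in $[-1,1]$, and leave exponential decay open. Theorem 2 answers their question for Lipschitz interactions. All these results concern pair interactions and constraints on single spins, and those valid at all temperatures concern ferromagnetic models.

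For the constraint $x_i+x_j\le1$, Gamarnik and Ramanan (2019) prove uniqueness on regular trees. Klartag (2014) proves a dimension-free logarithmic Sobolev inequality for log-concave measures on the cube whose potential has bounded pure second derivatives, which excludes further constraints. For a convex body in $\mathbb R^N$ containing a unit ball, Kook and Vempala (2026) bound the relaxation time of the Gibbs sampler by a multiple of $N^3$ times the Poincaré constant. Bounds of Kannan–Lovász–Simonovits type, such as that of Balasubramanian and Kasiviswanathan (2026), control this constant by the covariance matrix, which is the unknown here. For discrete spins the analogues of our results fail; see Burton and Steif (1994) and Mihailescu and Peled (2026).

The Hessian of our energy may vanish inside the region and is infinite on its boundary, so neither bound on it is available. We work instead with vector fields tangent to the boundary. Such a field stops being tangent when it is localized near a site, but a small contraction towards the cube makes it point inwards. This gives a dimension-free Poincaré inequality for tangent fields. A Hardy inequality at the corners of the region then turns it into a spectral gap for the Gibbs sampler.

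Section 2 contains the definitions and the main statements. Section 3 proves the inequalities for vector fields, and Section 4 applies them to the Gibbs sampler. Section 5 treats boundary conditions and infinite volume. The simulation algorithm is in Section 6 and the examples are in Section 7.

## 2. Truncated log-concave fields

Distances in $\mathbb Z^d$ are taken in the supremum norm. We write $B(i,n)$ for the ball of center $i$ and radius $n$, and $\Lambda_n=B(0,n)$. Fix an integer $\rho\ge1$ and numbers $r\in(0,1)$ and $L\ge0$. The letters $C,c$ denote positive constants that depend only on $d,\rho,r,L$ and may change from line to line.

Let $V\subset\mathbb Z^d$ and $A_i=V\cap B(i,\rho)$. A *system* on $V$ assigns to each $i\in\mathbb Z^d$ with $A_i\neq\emptyset$ a *term* $(K_i,\phi_i)$. Here $K_i\subset[-1,1]^{A_i}$ is closed and convex, and $\phi_i:\mathbb R^{A_i}\to\mathbb R$ is convex and $L$-Lipschitz for the supremum norm. A convex Lipschitz function on $K_i$ always has such an extension. The inverse temperature is absorbed in $L$. Put
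$$
K=\{x\in[-1,1]^V: x_{A_i}\in K_i\text{ for all }i\},\qquad H(x)=\sum_i\phi_i(x_{A_i}).
$$

The system is *$r$-regular* if $z+[-r,r]^V\subset K$ for some $z$, and *centered* if this holds with $z=0$. The change of variables $x\mapsto(x-z)/2$ turns an $r$-regular system into a centered one, with parameters $r/2$ and $2L$.

In a centered system, let $p_i(x)=\inf\{t>0:x_{A_i}\in tK_i\}$ and call $s_i=1-p_i$ the *slack* of term $i$. Set $s_i=1$ if $A_i$ is empty. The slack is concave, and on $K_i$ it is comparable to the distance to the boundary of $K_i$. Since $K_i$ contains the cube,
$$
|s_i(x)-s_i(y)|\le r^{-1}\max_{j\in A_i}|x_j-y_j|.\tag{1}
$$

**Finite volume.** For finite $V$, the *law* of a regular system is the probability $P$ with density $Z^{-1}e^{-H}\mathbf 1_K$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(P)$. Given $\ell$, let $E_jf$ be the conditional expectation of $f$ given the spins outside $B(j,\ell)$. The *block Gibbs sampler* has transition operator $|V|^{-1}\sum_{j\in V}E_j$.

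**Theorem 1.** *There are $\ell,C,c$, depending only on $d,\rho,r,L$, such that every $r$-regular system on a finite set $V$ satisfies*
$$
\operatorname{Var}(f)\le C\sum_{j\in V}\|f-E_jf\|^2,\qquad f\in L^2(P).\tag{2}
$$
*That is, the block Gibbs sampler has relaxation time at most $C|V|$. Moreover, if $f$ depends only on the spins in $S$ and $h$ only on those in $S'$, then*
$$
|\operatorname{Cov}(f,h)|\le Ce^{-c\,\operatorname{dist}(S,S')}\|f\|\,\|h\|.\tag{3}
$$

**Infinite volume.** Consider a centered system on $\mathbb Z^d$, a finite set $\Lambda$ and a configuration $\xi$. Let $K_\Lambda(\xi)$ be the set of configurations that equal $\xi$ outside $\Lambda$ and satisfy the constraints of all the terms meeting $\Lambda$. Call $\xi$ *admissible* if this set has positive $|\Lambda|$-dimensional volume. In that case $\gamma_\Lambda^\xi$ is the probability on $K_\Lambda(\xi)$ with density proportional to $\exp(-\sum_{i:A_i\cap\Lambda\ne\emptyset}\phi_i)$.

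A *Gibbs measure* is a probability under which, for each finite $\Lambda$, almost every $\xi$ is admissible and $\gamma_\Lambda^\xi$ is the conditional law given the spins outside $\Lambda$. It is *tempered* if almost surely
$$
\log(1/s_i)=o(|i|)\qquad\text{as }|i|\to\infty .
$$

The *depth* of a site is $|j|_\Lambda=\operatorname{dist}(j,\Lambda^c)$. The *gluing distance* $g_\Lambda(\xi)$ is the least integer $g\ge0$ such that some $z\in K_\Lambda(\xi)$ vanishes at all sites of depth greater than $g$. Finally, $\|\nu-\nu'\|_W$ is the supremum of $|\nu(E)-\nu'(E)|$ over events $E$ depending on the spins in $W$.

**Theorem 2.** *A centered system on $\mathbb Z^d$ has exactly one tempered Gibbs measure $\mu$. This measure satisfies (3). For all finite sets $W\subset\Lambda$ and all admissible $\xi$,*
$$
\|\gamma_\Lambda^\xi-\mu\|_W\le C|\Lambda|\exp\big(-c\,[\operatorname{dist}(W,\Lambda^c)-g_\Lambda(\xi)]\big).\tag{4}
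$$

For a translation invariant probability $\nu$ on $K$, let $\mathsf h(\nu)\in[-\infty,\log2]$ be the limit of $|\Lambda_n|^{-1}$ times the differential entropy of its marginal on $\Lambda_n$. An *equilibrium state* of a translation invariant system is a maximizer of $F(\nu)=\mathsf h(\nu)-\nu(\phi_0)$. Regularity is not assumed in the next statement.

**Theorem 3.** *Consider a translation invariant system on $\mathbb Z^d$ such that $\mathsf h(\nu)>-\infty$ for some translation invariant $\nu$ on $K$. Then the system is $r$-regular for some $r$, and its tempered Gibbs measure is its only equilibrium state.*

## 3. Tangent vector fields

In this section the system is centered and $V$ is finite. Note that $|\partial_jH|\le C$ almost everywhere. Let $\sigma$ be $Z^{-1}e^{-H}$ times the surface measure of $\partial K$, and let $\mathbf n$ be the outer unit normal. For a vector field $b$ with components in $W^{1,1}(K)$ put $Db=\operatorname{div}b-b\cdot\nabla H$. The divergence theorem reads
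$$
\int Db\,dP=\int b\cdot\mathbf n\,d\sigma.\tag{5}
$$
Boundary values are understood as traces. A field $v$ is *tangent* if its components belong to $H^1(K)$ and $v\cdot\mathbf n=0$ almost everywhere on $\partial K$. We write $\|v\|^2=\sum_j\|v_j\|^2$ and $\|\nabla v\|^2=\sum_{j,k}\|\partial_kv_j\|^2$.

At every boundary point some slack vanishes, and at almost every one the supporting hyperplane is unique. At such a point, if $s_i(x)=0$, this hyperplane comes from a supporting hyperplane of $K_i$. Since the cube lies on one side of it,
$$
\mathbf n_j=0\ \text{ for }j\notin A_i,\qquad \mathbf n\cdot x\ge r|\mathbf n|_1.\tag{6}
$$

Define $\alpha$ by $e^{\alpha\rho}=1+r/2$. A *weight* is a function $\chi:\mathbb Z^d\to[0,\infty)$ with $\chi_j\le e^{\alpha|j-k|}\chi_k$ for all $j,k$. We write $\chi x$ for the vector $(\chi_jx_j)_j$. A weight satisfies
$$
|\chi_j-\chi_i|\le r\chi_i/2,\qquad j\in A_i.\tag{7}
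$$
Together with (6), this gives
$$
\mathbf n\cdot\chi x\ge\tfrac r2\chi_i|\mathbf n|_1\qquad\sigma\text{-a.e. on }\{s_i=0\}.\tag{8}
$$
So the field $-\chi x$ points inwards.

The first lemma is classical.

**Lemma 1.** *If $f$ is smooth and has mean zero, there is a tangent field $v$ with $Dv=-f$ and $\|\nabla v\|\le\|f\|$.*

**Proof.** Suppose first that $\partial K$ and $H$ are smooth. Let $u$ solve $D\nabla u=-f$ with Neumann boundary condition. The weighted Reilly formula (see Kolesnikov and Milman (2017)) states that
$$
\|f\|^2=\|\nabla^2u\|^2+\int\nabla^2H(\nabla u,\nabla u)\,dP+\int\mathrm{II}(\nabla u,\nabla u)\,d\sigma,
$$
where $\mathrm{II}$ is the second fundamental form of $\partial K$. The last two terms are nonnegative by convexity, so we may take $v=\nabla u$.

In general, take smooth convex bodies $K^{(m)}$ decreasing to $K$ and mollifications of $H$. Let $v^{(m)}$ be the field obtained for $f$ minus its mean. By the Poincaré inequality for convex domains (Payne and Weinberger (1960)) and the bound just proved, the norms of $v^{(m)}$ in $H^1(K^{(m)})$ are bounded in $m$. A weak limit point $v$ in $H^1(K)$ satisfies $\|\nabla v\|\le\|f\|$, and $\int v\cdot\nabla\psi\,dP=\int f\psi\,dP$ for all smooth $\psi$. By (5), $Dv=-f$ and $v\cdot\mathbf n=0$. ∎

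The next lemma takes the place of strict convexity.

**Lemma 2.** *Every tangent field satisfies $\|v\|\le C\|\nabla v\|$.*

**Proof.** Put $S_\varepsilon=\sum_{j\in\mathbb Z^d}e^{-\varepsilon|j|}$. Fix $\varepsilon>0$ so small that $\kappa:=4(e^{\varepsilon\rho}-1)/r\le1/(8S_\alpha)$. For a site $a\in V$ let $\eta_j=e^{-\varepsilon|j-a|}$ and define the functions
$$
\lambda_j=\kappa\sum_{k\in V}e^{-\alpha|j-k|}\eta_k|v_k|,\qquad M_a=\sum_{k\in V}\eta_k|v_k|,\qquad G_a=\sum_{k\in V}\eta_k|\nabla v_k|.
$$
At each point of $K$, $\lambda$ is a weight. On $\{s_i=0\}$, tangency, (6) and (8) give
$$
\mathbf n\cdot\eta v=\sum_{j\in A_i}\mathbf n_j(\eta_j-\eta_i)v_j\le(e^{\varepsilon\rho}-1)|\mathbf n|_1\max_{j\in A_i}\eta_j|v_j|\le\tfrac r2\lambda_i|\mathbf n|_1\le\mathbf n\cdot\lambda x.
$$
Thus $b=\eta v-\lambda x$ satisfies $b\cdot\mathbf n\le0$. We have $\sum_j\lambda_j\le CM_a$ and $\sum_j|\partial_j\lambda_j|\le CG_a$. Since $\operatorname{div}b=\sum_j(\eta_j\partial_jv_j-\lambda_j-x_j\partial_j\lambda_j)$, there is a constant $C_1$ such that
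$$
|b|_1\le CM_a,\qquad Db\ge-C_1M_a-CG_a.
$$

Put $T=8C_1S_\varepsilon$, $N_a=\lambda_a+C_1M_a/T$ and $w=(v_a-2N_a)_+$. Then $w\le M_a$ and $|\nabla w|\le CG_a$. Also $b_a\ge v_a-\lambda_a$, so that $Tb_a+Db\ge T(v_a-N_a)-CG_a$. Applying (5) to $e^{Tx_a}wb$,
$$
0\ge\int e^{Tx_a}\big[w(Tb_a+Db)+b\cdot\nabla w\big]dP\ge\int e^{Tx_a}\big[Tw^2-CM_aG_a\big]dP.
$$
The factor $e^{Tx_a}$ lies between $e^{-T}$ and $e^T$. Adding the same estimate for $-v$, we get
$$
\|(|v_a|-2N_a)_+\|^2\le C\|M_a\|\,\|G_a\|.\tag{9}
$$

Now let $a$ vary. Young's inequality for convolutions on $\mathbb Z^d$ gives
$$
\|M\|\le S_\varepsilon\|v\|,\qquad\|G\|\le S_\varepsilon\|\nabla v\|,\qquad\|N\|\le(\kappa S_\alpha+C_1S_\varepsilon/T)\|v\|\le\tfrac14\|v\|.
$$
Since $|v_a|\le2N_a+(|v_a|-2N_a)_+$, summing (9) yields $\|v\|\le\frac12\|v\|+C\|v\|^{1/2}\|\nabla v\|^{1/2}$. ∎

The last lemma is a trace inequality. It requires no derivative of $h$, provided $h$ ignores the spins near the face.

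**Lemma 3.** *Fix an integer $\ell_0>4\rho$ with $e^{-\alpha(\ell_0-4\rho)}\le r/8$. Let $f\in H^1(K)$, and let $h$ be a smooth function that does not depend on the spins in $B(i,3\ell_0)$. Then*
$$
\int_{\{s_i=0\}}|fh|\,d\sigma\le C\|h\|\,(\|f\|+\|\nabla f\|).
$$

**Proof.** We take the least such $\ell_0$, so that it is a constant. For $m=1,2,3$ define
$$
I_m=\{k:\big||k-i|-m\ell_0\big|\le\rho\},\qquad\Sigma_m=\{j:\big||j-i|-m\ell_0\big|\le2\rho\},\qquad u_m=\min_{k\in I_m}s_k.
$$
The function $1-u_m$ depends only on the spins in $\Sigma_m$ and is positively homogeneous of degree one. For $t\in(0,1)$ let $U=t+u_1+u_2+u_3$. We first prove the Hardy inequality
$$
\|f/U\|\le C(\|f\|+\|\nabla f\|),\tag{10}
$$
following its usual proof in $\mathbb R^3$ with $u_1,u_2,u_3$ as coordinates.

Let $\chi^m_j=e^{-\alpha\operatorname{dist}(j,\Sigma_m)}$ and $Y^m=-\chi^mx$. Then $|Y^m|\le C$ and $|DY^m|\le C$. By homogeneity, $Y^m\cdot\nabla u_m=1-u_m$. By (1) and the choice of $\ell_0$, $|Y^m\cdot\nabla u_{m'}|\le1/8$ for $m'\neq m$. Hence $Y^m\cdot\nabla U\le5/4$. The field $Y=U^{-2}\sum_mu_mY^m$ points inwards by (8). It satisfies $|Y|\le C/U$ and
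$$
DY\ge\sum_{m=1}^3\Big(\frac{1-u_m}{U^2}-\frac52\frac{u_m}{U^3}-C\frac{u_m}{U^2}\Big)\ge\frac1{2U^2}-\frac CU.
$$
Applying (5) to $f^2Y$ gives $\frac12\|f/U\|^2\le C\|f/U\|(\|f\|+\|\nabla f\|)$, which is (10).

Now let $X^m$ be the field with components $x_j\mathbf 1\{|j-i|\le m\ell_0\}$, and put $X=U^{-1}\sum_mu_mX^m$. Then $|X|\le C$ and $|DX|\le C/U$. Consider a boundary point with $s_k=0$. If $k\in I_m$, then $u_m=0$. If $k\notin I_m$, then $A_k$ is either contained in $B(i,m\ell_0)$ or disjoint from it, and by (6) the product $X^m\cdot\mathbf n$ is at least $r$ in the first case and zero in the second. Therefore $X\cdot\mathbf n\ge0$ on $\partial K$, and $X\cdot\mathbf n\ge r(U-t)/U$ on $\{s_i=0\}$.

Since $X\cdot\nabla|h|=0$, (5) and (10) give
$$
r\int_{\{s_i=0\}}\frac{U-t}{U}|fh|\,d\sigma\le\int|h|\,D(|f|X)\,dP\le C\|h\|(\|f\|+\|\nabla f\|).
$$
For $k\in I_1$ the sets $A_k$ and $A_i$ are disjoint, so (6) forces $u_1>0$ almost everywhere on $\{s_i=0\}$. Let $t\downarrow0$. ∎

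## 4. The block Gibbs sampler

We prove Theorem 1 with $\ell=3\ell_0+\rho$. We may assume that the system is centered.

**Proof of (2).** It suffices to consider smooth $f$ of mean zero. We shall write
$$
f=\sum_{j\in V}f_j,\qquad E_jf_j=0,\qquad\sum_j\|f_j\|^2\le C\|f\|^2.\tag{11}
$$
Then $\|f\|^2=\sum_j\langle f-E_jf,f_j\rangle$, and (2) follows by Cauchy–Schwarz. Kook and Vempala (2026) use this duality with vector fields that vanish on the boundary. Ours are only tangent, so the boundary terms must be redistributed.

Take $v$ from Lemma 1. Partition $\partial K$ into measurable sets $\Gamma_i\subset\{s_i=0\}$. Let $\mathcal H_i\subset L^2(P)$ be the space of functions of the spins outside $B(i,3\ell_0)$; its smooth elements are dense in it. By Lemma 3, for each $j\in A_i$ there is a unique $\psi_{ij}\in\mathcal H_i$ such that
$$
\langle\psi_{ij},h\rangle=\int_{\Gamma_i}h\,v_j\mathbf n_j\,d\sigma\qquad\text{for all smooth }h\in\mathcal H_i,
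$$
and $\|\psi_{ij}\|\le C(\|v_j\|+\|\nabla v_j\|)$. Tangency and (6) give $\sum_{j\in A_i}\psi_{ij}=0$. Define
$$
f_j=-\partial_jv_j+v_j\partial_jH+\sum_{i:\,j\in A_i}\psi_{ij}.
$$
These functions add up to $-Dv=f$.

Let $h$ be a smooth function of the spins outside $B(j,\ell)$. Then $h\in\mathcal H_i$ whenever $j\in A_i$. Applying (5) to the field whose only nonzero component is $hv_j$, in direction $j$,
$$
\langle\partial_jv_j-v_j\partial_jH,h\rangle=\int h\,v_j\mathbf n_j\,d\sigma=\sum_{i:\,j\in A_i}\langle\psi_{ij},h\rangle.
$$
So $\langle f_j,h\rangle=0$, that is, $E_jf_j=0$. Finally, Lemmas 1 and 2 give
$$
\sum_j\|f_j\|^2\le C(\|v\|^2+\|\nabla v\|^2)\le C\|f\|^2 .
$$
This proves (11). ∎

**Proof of (3).** Let $m_0=2\ell+2\rho+1$. By the Markov property, $E_j$ and $E_k$ commute if $|j-k|\ge m_0$. So each projection commutes with all but at most $q=(2m_0)^d$ others. List the sites as $j_1,\dots,j_N$, keeping together those in the same class modulo $m_0\mathbb Z^d$, and let $\Pi=E_{j_N}\cdots E_{j_1}$.

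We bound $\Pi$ by the detectability lemma, whose proof we recall from Anshu, Arad and Vidick (2016). Let $f$ have mean zero. Put $f^k=E_{j_k}\cdots E_{j_1}f$ and $\delta_k=\|f^k-f^{k-1}\|$, so that $\sum_k\delta_k^2=\|f\|^2-\|\Pi f\|^2$. The quantity $\|(I-E_{j_m})f^k\|$ vanishes at $k=m$. At a later step $k$ it does not increase if $E_{j_k}$ commutes with $E_{j_m}$, and otherwise it increases by at most $\delta_k$. Hence, by (2),
$$
\|\Pi f\|^2\le C\sum_j\|(I-E_j)\Pi f\|^2\le Cq^2(\|f\|^2-\|\Pi f\|^2).
$$
It follows that $\|\Pi^nf\|\le e^{-cn}\|f\|$.

Suppose $u$ depends only on the spins in a set $S''$. If $B(j,\ell)$ misses $S''$, then $E_ju=u$. Otherwise $E_ju$ depends only on the spins in $S''\cup B(j,\ell+2\rho)$, and this last ball meets no other block of the class of $j$. So each class enlarges the set of dependence by at most $m_0$.

In the computation of $\Pi^nf$, every block that has an effect therefore lies within distance $nm_0^{d+1}$ of $S$. If $nm_0^{d+1}<\operatorname{dist}(S,S')$, the corresponding projections fix $h$, and $\langle f,h\rangle=\langle\Pi^nf,h\rangle$. This gives (3). ∎

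## 5. Infinite volume

Theorem 1 cannot be applied directly to $\gamma_\Lambda^\xi$, because a boundary condition may leave no room for a cube of fixed side. We shall reveal spins near the boundary until the remaining system is regular. We begin with some elementary facts.

**Contractions.** In a centered system, let $\chi$ be a weight with values in $[0,1]$. By (1) and (7),
$$
p_i(x)\le1\quad\Longrightarrow\quad p_i((1-\chi)x)\le(1-\chi_i)+\chi_i/2\le1.\tag{12}
$$
If $\chi$ is any weight, then so is $1-e^{-\chi}$. Hence $x\mapsto e^{-\chi}x$ maps $K$ into itself. In finite volume this map has Jacobian $e^{-\sum_j\chi_j}$ and changes $H$ by at most $C\sum_j\chi_j$. Therefore
$$
P(e^{-\chi}E)\ge e^{-C\sum_j\chi_j}P(E),\qquad E\subset K.\tag{13}
$$
Let $\omega^i_j=e^{-\alpha\operatorname{dist}(j,B(i,\rho))}$. Taking $\chi=\log(1/r)\,\omega^i$ and $E=K$ gives
$$
P(|x_j|\le r\text{ for all }j\in A_i)\ge c.\tag{14}
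$$

Say that term $i$ *crosses* a set if $A_i$ meets both the set and its complement. Suppose some $x\in K_\Lambda(\xi)$ has slack at least $\delta\in(0,1]$ at all terms crossing $\Lambda$. Then
$$
g_\Lambda(\xi)\le C\log(2/\delta).\tag{15}
$$
To see this, multiply $x$ inside $\Lambda$ by $1-\chi$, where $\chi_j=\min(1,\frac{r\delta}4e^{\alpha|j|_\Lambda})$. The terms inside $\Lambda$ remain satisfied by (12), and the crossing terms by (1).

Fix a constant integer $\Delta$ such that $\sum_{k:|k-i|\ge\Delta}\omega^k_j\le r/4$ for $j\in B(i,\rho)$. Call a set *separated* if its points are at mutual distances at least $\Delta$.

**Lemma 4.** *For a finite centered system, a finite separated set $S$ and $0<\delta\le1/2$,*
$$
P(s_i\le\delta\text{ for all }i\in S)\le(C\delta)^{|S|}.
$$

**Proof.** Call the event $E$. For $\theta\in(4\delta\mathbb Z\cap[0,1])^S$, let $\Theta_\theta$ be multiplication by $\exp(-\sum_{i\in S}\theta_i\omega^i)$. There are at least $(4\delta)^{-|S|}$ such maps, and $P(\Theta_\theta E)\ge e^{-C|S|}P(E)$ by (13). So it suffices to show that the images are disjoint.

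Suppose $\Theta_\theta x=\Theta_{\theta'}x'$ with $x,x'\in E$ and $\theta\ne\theta'$. Choose $i$ maximizing $|\theta_i-\theta_i'|$. By symmetry we may assume that $\vartheta=\theta_i-\theta_i'$ belongs to $[4\delta,1]$. On $A_i$ we have $x'_j=e^{-\vartheta-\zeta_j}x_j$ with $|\zeta_j|\le r\vartheta/4$. By (1),
$$
p_i(x')\le e^{-\vartheta}(1+\vartheta/2)\le e^{-2\delta}<1-\delta .
$$
This contradicts $x'\in E$. ∎

**Lemma 5.** *Let $P,P'$ be the laws of two finite $r$-regular systems. Suppose that both contain all sites within distance $n+\rho$ of $W$, and that their terms agree for $\operatorname{dist}(i,W)\le n$. Then $\|P-P'\|_W\le C|W|e^{-cn}$.*

**Proof.** To *remove* term $i$ is to replace it by $([-1,1]^{A_i},0)$. This preserves regularity. If $\tilde P$ is the law after the removal, then
$$
dP=\frac{\psi}{\tilde P(\psi)}\,d\tilde P,\qquad\psi=\mathbf 1_{K_i}e^{\phi_i(z)-\phi_i},
$$
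where $z$ is the center of the cube. We have $\psi\le C$, and $\tilde P(\psi)\ge c$ by (14) applied after centering. By (3) for $\tilde P$, it follows that $\|P-\tilde P\|_W\le Ce^{-c\operatorname{dist}(i,W)}$.

Remove from both systems, one at a time, all terms with $\operatorname{dist}(i,W)>n$. The two resulting marginals on $W$ coincide, and the errors add up to at most $C|W|e^{-cn}$. ∎

**Proof of Theorem 2.**

*Existence.* Let $P_\Lambda$ be the law of the system on $\Lambda$ that keeps the terms with $B(i,\rho)\subset\Lambda$ and removes the others. By Lemma 5, as $\Lambda\uparrow\mathbb Z^d$ its marginals on finite sets converge in total variation. The limit $\mu$ is thus a Gibbs measure. It satisfies (3) for bounded local functions, and hence in $L^2(\mu)$. Lemma 4 gives $\mu(s_i\le\delta)\le C\delta$, so $\mu$ is tempered by Borel–Cantelli.

We now prove (4). Write $\gamma=\gamma_\Lambda^\xi$, $g=g_\Lambda(\xi)$ and $n=\operatorname{dist}(W,\Lambda^c)-g$. We may assume that $n$ exceeds a large constant.

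*Tight constraints are rare far from the boundary.* Let $z$ realize the gluing distance. Put $\Lambda'=\{j:|j|_\Lambda>g+2\rho\}$ and $t=e^{-\alpha n/10}$. Let $\mathcal G$ be the event that all terms meeting $\Lambda'$ have slack at least $t$. Since $z$ vanishes on these terms, the map $x\mapsto(1-t)x+tz$ sends $K_\Lambda(\xi)$ into $\mathcal G$. It has Jacobian $(1-t)^{|\Lambda|}$ and changes the energy by at most $Ct|\Lambda|$. Hence
$$
\gamma(\mathcal G^c)\le Ct|\Lambda|.\tag{16}
$$

Let $S$ be a separated set of sites of depth at least $g+n/4$. For $0<\delta\le1/2$ we claim that
$$
\gamma(\mathcal G,\ s_i\le\delta\text{ for all }i\in S)\le(C\delta)^{|S|}.\tag{17}
$$
Indeed, let the maps $\Theta_\theta$ of Lemma 4 act only on the spins in $\Lambda'$. The terms inside $\Lambda'$ remain satisfied by (12). The spins of a term crossing $\Lambda'$ move by at most $Ce^{-\alpha n/8}\le rt$, so on $\mathcal G$ these terms remain satisfied by (1). The rest of the proof of Lemma 4 is unchanged.

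*Exploration.* Let $\delta$ be a small constant, fixed below, and sample $x$ from $\gamma$. Start with the revealed set $\mathcal R=\Lambda^c$. As long as some term $i$ crossing $\mathcal R$ satisfies
$$
\gamma^x_{\Lambda\setminus\mathcal R}(s_i)<\delta^2,
$$
take the first such $i$ in a fixed order, call it *triggered*, and add $A_i$ to $\mathcal R$. Each decision depends only on revealed spins. So at every stage, including the last, the conditional law of $x$ is $\gamma^x_{\Lambda\setminus\mathcal R}$.

When $i$ is triggered, the conditional probability that $s_i>\delta$ is at most $\delta$, and $s_i$ is then revealed. For a fixed set $S'$, the product of $\delta^{-1}\mathbf 1\{s_i>\delta\}$ over the indices $i\in S'$ triggered so far is therefore a supermartingale. Thus the probability that every $i\in S'$ is triggered and has $s_i>\delta$ is at most $\delta^{|S'|}$.

Take $S$ as in (17) and split it according to whether $s_i>\delta$. One of the two parts has at least $|S|/2$ elements, so
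$$
\gamma(\mathcal G,\ \text{all }i\in S\text{ are triggered})\le2^{|S|}(C\delta)^{|S|/2}.\tag{18}
$$

Let $\mathcal D$ be the event that the final set $\mathcal R$ contains a site of depth at least $g+3n/4$. On $\mathcal D$ there is a chain of triggered indices, with steps at most $2\rho$, from an index $k_1$ of depth at least $g+3n/4-\rho$ to an index of depth at most $\rho$. Let $k_{l+1}$ be the index following the last visit of the chain to $\{k:|k-k_l|<\Delta\}$, and put $m=\lfloor n/(4\Delta+8\rho)\rfloor$. The indices $k_1,\dots,k_m$ are separated, consecutive ones are within distance $\Delta+2\rho$, and all have depth at least $g+n/4$.

There are at most $|\Lambda|C^m$ such sequences. The constants so far do not depend on $\delta$, so by (16) and (18) we can fix $\delta$ such that
$$
\gamma(\mathcal D)\le Ct|\Lambda|+|\Lambda|e^{-m}\le C|\Lambda|e^{-cn}.\tag{19}
$$

*The remaining system is regular.* The final conditional law is the law of a system on $V=\Lambda\setminus\mathcal R$, whose terms are obtained by fixing the revealed spins. Let $\bar x$ be the conditional mean of $x$. By concavity and the stopping rule, $s_i(\bar x)\ge\delta^2$ for every term crossing $\mathcal R$.

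Put $\epsilon=r\delta^2/2$. For $y\in[-r,r]^V$, replace $\bar x$ on $V$ by $(1-\epsilon)\bar x+\epsilon y$. The terms inside $V$ remain satisfied by convexity. The spins move by at most $2\epsilon$, so the crossing terms remain satisfied by (1). The remaining system is therefore $r\epsilon$-regular, and $r\epsilon$ is a constant.

Outside $\mathcal D$, its terms are the original ones within distance $n/4-\rho$ of $W$. Compare it with $P_{\Lambda''}$ by Lemma 5 and let $\Lambda''\uparrow\mathbb Z^d$. Its marginal on $W$ is then within $C|W|e^{-cn}$ of that of $\mu$. Averaging and using (19) proves (4).

*Uniqueness.* Let $\nu$ be a tempered Gibbs measure. By (15), $g_{\Lambda_n}(\xi)=o(n)$ for $\nu$-almost every $\xi$. By (4), $\gamma_{\Lambda_n}^\xi$ converges to $\mu$ on finite sets. Integrating with respect to $\nu$ gives $\nu=\mu$. ∎

**Proof of Theorem 3.** If $\mathsf h(\nu)>-\infty$, the marginal of $\nu$ on $A_0$ has a density supported in $K_0$. Its mean is a constant vector in the interior of $K_0$. So the system is regular with a constant center. We may center it, as this only adds a constant to $F$. By uniqueness, $\mu$ is translation invariant.

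Let $J_n(\nu)$ be the relative entropy of the marginal of $\nu$ on $\Lambda_n$ with respect to $P_{\Lambda_n}$. Let $Z_n\ge e^{-Cn^d}$ be the normalizing constant of $P_{\Lambda_n}$. Writing out the relative entropy gives
$$
|\Lambda_n|^{-1}\big(\log Z_n-J_n(\nu)\big)\to F(\nu).
$$
In the proof of Lemma 5 we saw that $dP/d\tilde P\le C$. Removing the $O(n^{d-1})$ terms that cross $\Lambda_n$ therefore gives $J_n(\mu)\le Cn^{d-1}$. Hence $J_n(\nu)/|\Lambda_n|\to F(\mu)-F(\nu)$. So $\mu$ is an equilibrium state, and every equilibrium state $\nu$ has $J_n(\nu)=o(n^d)$.

Fix a local function $f$ with values in $[0,1]$, a number $\varepsilon>0$ and a large $m$. Place in $\Lambda_n$ a number $N$, of order $n^d$, of translates of $\Lambda_m$, at distance more than $\Delta+2\rho$ from each other and from $\Lambda_n^c$. Call a box *bad* if its boundary condition has gluing distance greater than $m/2$.

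By (15), a bad box is crossed by a term of slack less than $m^{-2d}$. By Lemma 4, $k$ given boxes are all bad with $P_{\Lambda_n}$-probability at most $(Cm^{-d})^k$. So, for large $m$, the probability of more than $\varepsilon N$ bad boxes is at most $e^{-N}$.

Given the spins outside the boxes, the boxes are independent. By (4), in each box that is not bad the translate of $f$ has conditional mean within $\varepsilon$ of $\mu(f)$. Let $\mathcal E_n$ be the event that the average of the $N$ translates of $f$ differs from $\mu(f)$ by more than $3\varepsilon$. Hoeffding's inequality gives $P_{\Lambda_n}(\mathcal E_n)\le e^{-N}+2e^{-2\varepsilon^2N}$. For an equilibrium state $\nu$, the entropy inequality then gives
$$
\nu(\mathcal E_n)\le\frac{J_n(\nu)+\log2}{-\log P_{\Lambda_n}(\mathcal E_n)}\to0 .
$$
By translation invariance, $|\nu(f)-\mu(f)|\le3\varepsilon$. Hence $\nu=\mu$. ∎

## 6. Perfect simulation algorithm

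In this section the system on $\mathbb Z^d$ is centered and satisfies the *gluing condition*
$$
g_\Lambda(\xi)\le g_0\qquad\text{for all finite }\Lambda\text{ and all admissible }\xi.\tag{20}
$$
Constants may now also depend on $g_0$. Let $\pi_n(\cdot|\xi)$ be the density of the spins in $\Lambda_n$ under $\gamma_{\Lambda_{3n}}^\xi$.

The conditional laws of a single coordinate may have disjoint supports. For the middle of a large block, the next proposition provides a coupling event of probability close to one, common to all boundary conditions. For finite spin spaces, the passage from weak mixing to such a ratio bound is due to Alexander (1998).

**Proposition 1.** *There are $n_0>2\rho$ and $R_n=1-Ce^{-cn}$ such that, for $n\ge n_0$, we have $R_n\ge1/2$ and*
$$
\pi_n(y|\xi)\ge R_n\,\pi_n(y|0)\qquad\text{for all $y$ and all admissible }\xi .
$$

**Proof.** Let $\mathcal A=\Lambda_{3n}\setminus\Lambda_n$ and $W=\Lambda_{2n+2\rho}\setminus\Lambda_{2n}$. The density $\pi_n(y|\xi)$ is proportional to a partition function $Z(\xi,y)$, obtained by integrating out the spins in $\mathcal A$. No term meets both sides of $W$, so
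$$
Z(\xi,y)=\int a(\xi,w)\,b(w,y)\,dw,
$$
where $w$ denotes the spins in $W$. If $Z(\xi,y)>0$, then $q_{\xi,y}=a(\xi,\cdot)b(\cdot,y)/Z(\xi,y)$ is the marginal density on $W$ of $\gamma_{\mathcal A}$ with boundary condition $(\xi,y)$. By (4) and (20), any two such densities satisfy
$$
1\ge\int\sqrt{qq'}\ge\int\min(q,q')\ge1-\varepsilon_n,\qquad\varepsilon_n=Ce^{-cn}.
$$

Take $n$ large, and suppose that $Z(\xi,y')Z(0,y)>0$. Let $I=\int\sqrt{a(\xi,w)a(0,w)b(w,y)b(w,y')}\,dw$. The lower bound above, applied to $q_{\xi,y'}$ and $q_{0,y}$, and the Cauchy–Schwarz inequality give
$$
(1-\varepsilon_n)^2Z(\xi,y')Z(0,y)\le I^2\le Z(\xi,y)Z(0,y').
$$
The inequality between the outer terms is trivial when the left side vanishes. Integrate it over $y'$ and normalize. ∎

Put $\hat\pi_n(y|\xi)=(\pi_n(y|\xi)-R_n\pi_n(y|0))/(1-R_n)$. An *update at scale $n$* uses a uniform random variable $U$, as in the multigamma coupler of Murdoch and Green (1998). If $U\le R_n$, the update is *coupled*, and it draws the spins in $\Lambda_n$ from $\pi_n(\cdot|0)$ without looking at $\xi$. Otherwise it draws them from $\hat\pi_n(\cdot|\xi)$. It then fills $\Lambda_{3n}\setminus\Lambda_n$ with the conditional law. This resamples the block from $\gamma_{\Lambda_{3n}}^\xi$, so it preserves $\mu$.

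To sample the window $\Lambda_n$, $n\ge n_0$, let $m_k=4^kn$ and perform an update at scale $m_k$ at time $-k$, with independent uniform variables $U_k$.

**Perfect simulation algorithm.**

```
k ← 0
while U_k > R_{m_k}
      k ← k+1
end
draw x in Λ_{m_k} with density π_{m_k}( · | 0)
while k > 0
      k ← k−1
      redraw x in Λ_{m_k} with density π̂_{m_k}( · | x)
end
Return(x restricted to Λ_n)
```

Since $3m_k+2\rho\le m_{k+1}$, each step reads only spins produced by the preceding one.

A field is a *finitary factor* of an i.i.d. field if it is the image of that field under a translation equivariant map whose value at the origin is almost surely determined by a finite random box.

**Theorem 4.** *Consider a centered system on $\mathbb Z^d$ satisfying (20).*

*(a) The measure $\mu$ is its only Gibbs measure.*

*(b) The algorithm stops almost surely, and its output has the law of $\mu$ on $\Lambda_n$. For $m\ge3n$, it uses a block larger than $\Lambda_m$ with probability at most $Ce^{-cm}$.*

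*(c) If the system is translation invariant, $\mu$ is a finitary factor of an i.i.d. field.*

**Proof.** Part (a) follows from (4) and (20).

For (b), let $\tau$ be the first $k$ with $U_k\le R_{m_k}$. Then $\mathbb P(\tau>k)\le Ce^{-cm_k}$, which gives the tail bound. Apply the updates at times $-k,\dots,0$ to an independent sample of $\mu$. The result has law $\mu$, and on $\{\tau\le k\}$ it agrees in $\Lambda_n$ with the output. Let $k\to\infty$.

For (c) we use blocks of growing size, following Spinka (2020). Put $n_k=30^kn_0$. At time $-k$, $k\ge1$, mark each site independently with probability $n_k^{-d}$. A marked site is *active* if no other marked site lies within distance $7n_k$. Perform an independent update at scale $n_k$ centered at each active site. If the boundary condition is not admissible, perform only the coupled draw, when there is one.

The updated blocks do not interact, so the resulting random map $\Psi_k$ preserves $\mu$. Its value at a site depends only on spins and random variables within distance $10n_k$.

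Independently for each $k$, with probability at least $c$, there is an active site within distance $n_k/2$ of the origin whose update is coupled. On this event the spins in $\Lambda_{n_k/2}$ after $\Psi_k$ do not depend on the previous configuration. Since $\sum_{l<k}10n_l<n_k/2$, the value at the origin of $\Psi_1\circ\dots\circ\Psi_{k'}(x)$ is then the same for all $x$ and all $k'\ge k$. Both the event and this value are determined by the random variables in $\Lambda_{10n_k}$.

Almost surely the event occurs for some $k$. The limit as $k'\to\infty$ is therefore a finitary factor. Taking $x$ with law $\mu$ shows that its law is $\mu$. ∎

## 7. Truncated normal fields and other examples

**Normal fields.** Let $Q$ be a symmetric matrix of finite range, with bounded entries of arbitrary signs, such that $Q\ge\lambda I$ for some $\lambda>0$. For $\rho$ at least its range, put
$$
\tilde Q_{jk}=\frac{Q_{jk}}{|B(j,\rho)\cap B(k,\rho)|}
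$$
on the nonzero entries of $Q$, and $\tilde Q_{jk}=0$ elsewhere. The operator norm of $|\Lambda_\rho|\tilde Q-Q$ is $O(1/\rho)$, so $\tilde Q\ge0$ for large $\rho$. The functions $\phi_i=\frac12\sum_{j,k\in A_i}\tilde Q_{jk}x_jx_k$ are then convex and add up to $\frac12x'Qx$. Massless energies such as $\beta\sum(x_i-x_j)^2$ are already sums of convex terms.

Truncate any of these fields to $[-1,1]^V$ and by inequalities $a_k\cdot x\le b_k$ of bounded range. The system is $r$-regular if some $z$ satisfies $|z_j|\le1-r$ for all $j$ and $a_k\cdot z\le b_k-r|a_k|_1$ for all $k$. Theorems 1 and 2 then apply, however strong the correlations are.

**Regions with the gluing property.** Condition (20) does not involve the functions $\phi_i$. It holds in the following cases.

- *Boxes.* Here $g_0=0$. This covers $\beta\sum_{i\sim j}\varphi(x_i-x_j)$ for every convex Lipschitz $\varphi$ on $[-2,2]$. For these interactions it gives the exponential decay asked for by Mihailescu and Peled (2026).
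- *Lipschitz functions between two walls*, with $|x_i|\le1$ and $|x_i-x_j|\le a$ for neighbors, where $a>0$. To glue, truncate $x_j$ at the levels $\pm(1-a|j|_\Lambda)_+$.
- *Decreasing constraints on $[0,1]$* that allow a constant configuration $2a>0$, with center $a$. To glue, put $0$ at the sites of $\Lambda$ of depth at most $2\rho$ and $a$ at the deeper ones.

**A non-tempered Gibbs measure.** Let $d=1$ and $\phi_i=0$, with constraints
$$
0\le x_i\le1,\qquad x_{i+1}\le2x_i .
$$
This system is translation invariant and regular, with center $1/2$. We show that it has a Gibbs measure other than $\mu$.

Fix $0<\theta<\mu(x_0)$. In $\Lambda_{n-1}$ take the boundary value $t>0$ on the left and $0$ on the right. The mean of $x_0$ is continuous in $t$ and is at most $2^nt$. For $t=1/2$ the gluing distance is zero, so by (4) the mean tends to $\mu(x_0)$. For large $n$ we can thus choose $t$ so that the mean equals $\theta$. Let $\nu$ be a weak limit point of these measures.

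Log-concavity is preserved by linear maps and weak limits, and a log-concave law on the line is either a point mass or has a density (Borell (1974)). So a nonnegative linear function of finitely many spins is $\nu$-almost surely positive as soon as its mean is positive.

Take $a<0$ and $b$ with $2^b\theta>1$. Since $x_a\ge2^ax_0$, the functions $x_a$ and $2^{b-a}x_a-x_b$ have positive means, and hence are almost surely positive. The boundary condition for the interval $(a,b)$ is then admissible, because $\min(q^{i-a}x_a,3/4)$, $a<i<b$, is an interior point for $q<2$ close to $2$.

The kernel $\gamma_{(a,b)}$ is weakly continuous in $(x_a,x_b)$ at admissible values. So it is the conditional law under $\nu$ for all these intervals, and $\nu$ is a Gibbs measure. Since $\nu(x_0)=\theta$, we have $\nu\ne\mu$. Thus temperedness is needed in Theorem 2, and (20) cannot be dropped from Theorem 4(a).

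## 8. Final remarks

Boundedness of the spins is what produces the mass, through the factor $e^{Tx_a}$ in Lemma 2. Without it, the massless free field violates (3). The cube is also needed for uniform constants: under the constraints $|x_{i+1}-x_i|\le a$ in a fixed interval, all spins become equal as $a\to0$.

The constants given by the proof are very large. Theorem 1 concerns blocks of fixed size, and we have not proved the same bound for the single-site sampler. The algorithm of Section 6 reduces exact sampling in infinite volume to finitely many finite-dimensional draws, whose cost we have not estimated. The coding in Theorem 4(c) is not shown to have the exponential tails obtained by D'Alimonte and Lammers (2026) for the free field in a box. We do not know whether $\mu$ is a finitary factor of an i.i.d. field when the gluing condition fails.
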